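# Lower Bounds on the Size of Convex Tests for Contagion with Three or More Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

Ver Steeg and Galstyan test for contagion under latent homophily with a hierarchy of linear programs converging to the best possible test. We bound how much any other hierarchy can gain. Fix $q\ge3$ actions and $T\ge11$ waves. Every data-independent linear or semidefinite relaxation that approximates the non-causal models within $\varepsilon$ has size $\Omega(\varepsilon^{-aq^2})$, for an absolute constant $a>0$. The original hierarchy attains size $O(\varepsilon^{-2q(q+1)})$, so it is optimal up to a fixed power. With five waves and $q\ge29$, every relaxation of size $N$ accepts a distribution that is generated by contagion and lies at distance $N^{-O(1/q)}$, up to a constant factor, from all non-causal models. The method also gives a polynomial lower bound for separable quantum states in each fixed local dimension of at least 28. The case of two actors with binary actions remains open.

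---

Friends may behave alike because one influences the other, or because hidden traits brought them together [1]. Ver Steeg and Galstyan (VG) observed that, for stationary Markov dynamics, the second explanation confines the observed distribution to a convex set $\mathcal P_0$ [2]. They approximate this set by a sequence of linear programs (LPs), having earlier used semidefinite programs (SDPs) [3]. The programs grow quickly with the accuracy required. Could other certificates, or other auxiliary variables, avoid this growth?

There are reasons to hope so. A disk has no exact LP description, yet an LP of size $O(\log(1/\varepsilon))$ approximates it within $\varepsilon$ [4]. Likewise, the known theorems excluding exact SDP descriptions [5, 6] leave room for approximations of logarithmic size.

We show that with at least three actions and eleven waves no such shortcut exists for contagion. The size must be a power of $1/\varepsilon$, with an exponent proportional to the number of transition probabilities. To our knowledge, this is the first lower bound polynomial in $1/\varepsilon$ on arbitrary semidefinite approximations of a fixed convex semialgebraic set.

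## 1 Model and Method

Alice and Bob take actions $A_t,B_t\in\{0,\dots,q-1\}$ at times $t=1,\dots,T$. VG allow any finite set of actions and carry out their calculations for $q=2$.

Without contagion, the hidden traits select initial distributions $\pi,\pi'$ and transition matrices $K,K'$, and the two actors run independent Markov chains. Write $p(\theta)$ for the resulting distribution, where $\theta=(\pi,K,\pi',K')$. The *non-causal models* form the set
$$\mathcal P_0=\operatorname{conv}\{p(\theta)\}.$$
In a *contagion model*, Bob's transition matrix may also depend on Alice's previous action. Its *strength* is the largest total variation distance by which her action changes his next-step distribution, over all hidden traits and states of Bob.

For an observed distribution $\hat P$, the best test in the sense of VG has value
$$\gamma(\hat P)=\max_{\|c\|_\infty\le1}\Big(c\cdot\hat P-\max_{P\in\mathcal P_0}c\cdot P\Big)=\operatorname{dist}_1(\hat P,\mathcal P_0).$$
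A relaxation replaces $\mathcal P_0$ by a larger set with a short description.

**Definition 1.1.** A set $Q$ has *size $N$* if it is an affine image of an affine section of the cone of $N\times N$ positive semidefinite (psd) matrices, where $N\ge1$. It is a *relaxation with error $\varepsilon$* if it contains $\mathcal P_0$ and each of its points is within $\ell_1$ distance $\varepsilon$ of $\mathcal P_0$.

An LP with $N$ inequalities is the diagonal case, and sizes add under intersection. Suppose that $Q\supseteq\mathcal P_0$ and that $\operatorname{dist}_1(\hat P,Q)$ is within $\varepsilon$ of $\gamma(\hat P)$ for every distribution $\hat P$. Then the intersection of $Q$ with the probability simplex has error $\varepsilon$. Our bounds therefore apply to the problem of approximating the best test.

Throughout, the model is fixed. Positive constants $c,C$ and those in $O(\cdot)$ and $\Omega(\cdot)$ may depend on it, but never on $N$ or $\varepsilon$. Constants appearing in exponents are absolute.

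### 1.1 Simple Example

We first bound the size of two particular relaxations.

VG certify inequalities by nonnegative combinations of products of at most $d_{\max}$ entries of $\theta$, following Handelman [7]. Since $\theta$ has $2q(q+1)$ entries, there are $O(d_{\max}^{2q(q+1)})$ products. By LP duality, their relaxation consists of the vectors $L(p)$, where $L$ is a linear functional on polynomials of degree at most $d_{\max}$ that has $L(1)=1$ and is nonnegative on each product.

Its error can be estimated by the urn argument of Diaconis and Freedman [8]. For each of the $2(q+1)$ probability vectors in $\theta$, fill an urn with $n\ge T$ independent draws. Running the chains by drawing from these urns without replacement produces exactly $p(\theta)$. Thus
$$p(\theta)=\sum_\nu \mu_\nu(\theta)P_\nu ,$$
where $\nu$ lists the compositions of the urns and $\mu_\nu$ is a product of multinomial probabilities.

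Drawing with replacement would give a member of $\mathcal P_0$, and would repeat a ball with probability at most $T^2/n$. So each $P_\nu$ is within $2T^2/n$ of $\mathcal P_0$. When $d_{\max}=2(q+1)n$, applying $L$ expresses $L(p)$ as a convex combination of the $P_\nu$. The VG hierarchy therefore reaches error $\varepsilon$ at size
$$O\big(\varepsilon^{-2q(q+1)}\big).\tag{1.1}$$

A grid does somewhat better. Fix the initial states and parametrize $(K,K')$ polynomially by $[0,1]^{2q(q-1)}$, using stick breaking in each row. Multilinear interpolation on a grid of mesh $1/n$ approximates $p$ within $O(n^{-2})$ by a convex combination of its grid values. Take the convex hull of all these values and add an $\ell_1$ ball of radius $O(n^{-2})$. This is an LP relaxation with error $\varepsilon$ and size
$$O\big(\varepsilon^{-q(q-1)}\big).\tag{1.2}$$

### 1.2 From Relaxations to Factorizations

The lower bounds use only one property of $\mathcal P_0$, which is that its valid inequalities can express many nonnegative polynomials.

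**Definition 1.2.** Let $\mathcal V$ be a finite-dimensional space of polynomials on $\mathbb R^D$. A compact convex set $\mathcal K$ *carries* $\mathcal V$ if there are a nonempty open set $\mathcal O\subset\mathbb R^D$ and continuous maps $x\mapsto p_x\in\mathcal K$ and $x\mapsto w(x)>0$ on $\mathcal O$ with the following property. Every $F\in\mathcal V$ that is nonnegative on $\mathbb R^D$ has a linear functional $c_F$ such that
$$\|c_F\|\le C\|F\|,\qquad c_F\ge0\text{ on }\mathcal K,\qquad c_F\cdot p_x=w(x)F(x).$$

We use two spaces. The *quartics* have total degree at most four. The *biquadratics in $m+m$ variables* have degree at most two in each of two groups of $m$ variables. Both spaces are invariant under translation and scaling, so we may assume that $\mathcal O$ contains any prescribed box. We may also discard variables by freezing them.

The next lemma combines the factorization theorem of [9] with a rescaling of the kind used in [10].

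**Lemma 1.3.** Suppose $\mathcal K$ carries $\mathcal V$. Let $Q$ have size $N$, contain every $p_x$, and lie within distance $\varepsilon\in(0,1]$ of $\mathcal K$. Fix a closed box $\Omega\subset\mathcal O$ and a bounded family of nonnegative polynomials $F\in\mathcal V$. There are psd matrices $X(x)$ and $Y_F$ of order $N+1$, with $X$ Borel on $\Omega$, such that
$$|\operatorname{Tr}X(x)Y_F-F(x)|\le C\varepsilon,\qquad \operatorname{Tr}X(x)\le C,\qquad \operatorname{Tr}Y_F\le N+1.$$

*Proof.* For a fixed $C_1$, each affine function $P\mapsto c_F\cdot P+C_1\varepsilon$ is nonnegative on $Q$. After passing to the smallest face of the psd cone containing it, the section defining $Q$ is strictly feasible. By SDP duality, this affine function has the form $\operatorname{Tr}(ZY)+\lambda$ on matrices $Z$ in the section, with $Y\succeq0$ and $\lambda\ge0$.

Let $Z(P)$ be the feasible matrix of least Frobenius norm that maps to $P$. This choice is semialgebraic, hence Borel. With $X(x)=\operatorname{diag}(Z(p_x),1)/w(x)$ and $Y_F=\operatorname{diag}(Y,\lambda)$, we get
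$$\operatorname{Tr}X(x)Y_F=F(x)+C_1\varepsilon/w(x)\le C.$$

Among psd factorizations of this same function with $X$ Borel, take one of least order. Neither family of matrices has a common kernel vector, since otherwise we could compress both. Hence
$$\{Y\succeq0:\operatorname{Tr}X(x)Y\le C\text{ for all }x\in\Omega\}$$
is compact and convex, contains every $Y_F$, and contains a positive definite matrix.

Apply a congruence to this set, and the dual congruence to $X$, so that its member of largest determinant is $I$. Then $\operatorname{Tr}X(x)\le C$. The derivative of $\det(I+s(Y_F-I))$ at $s=0$ is nonpositive, so $\operatorname{Tr}Y_F\le N+1$. Finally, pad with zeros. ∎

### 1.3 Averaging over Slices

The function $X$ may be very irregular. We regularize it by averaging over randomly tilted slices, on which our test polynomials will be constant. The estimate we need is the classical smoothing property of Radon transforms.

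**Lemma 1.4.** Let $G$ be a square-integrable function on $[0,1]^n\times\mathbb R^k$ with values in a Hilbert space. For $M$ uniform in $[-1,1]^{k\times n}$, put
$$G_M(z)=\int_{[0,1]^n}G(y,z+My)\,dy.$$
Then $\|G_M\|_{L^2}\le\|G\|_{L^2}$ and
$$\mathbb E_M\int\|\xi\|_\infty^n\,\|\widehat{G_M}(\xi)\|^2\,d\xi\le2^{-n}\|G\|_{L^2}^2.$$

*Proof.* The first claim is Jensen's inequality. Extend $G$ by zero, so that $\widehat{G_M}(\xi)=\widehat G(-M^\top\xi,\xi)$. The $n$ coordinates of $M^\top\xi$ are independent, each with density at most $1/(2\|\xi\|_\infty)$. Therefore
$$\mathbb E_M\|\widehat{G_M}(\xi)\|^2\le(2\|\xi\|_\infty)^{-n}\int\|\widehat G(\zeta,\xi)\|^2\,d\zeta .$$
Multiply by $\|\xi\|_\infty^n$, integrate, and apply Plancherel's theorem. ∎

A *block* consists of three variables from each group, $\omega=(y,z,y',z')$, with $y,y'\in[0,1]^2$ and $z,z'\in[-4,4]$. Fix $0<\eta\le1$. Draw $\sigma=(M,t,M',t')$ uniformly, with row vectors $M,M'\in[-1,1]^2$ and $t,t'\in[0,1]$. A bit $b$ selects the slice
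$$z=My+t+\eta b,\qquad z'=M'y'+t'+\eta b.\tag{1.3}$$
Let $G_{\sigma,b}$ be the average of $G(\omega)$ on this slice, with $y,y'$ uniform. Then
$$\mathbb E_\sigma\|G_{\sigma,0}\|^2\le C\,\mathbb E_\omega\|G\|^2,\qquad
\mathbb E_\sigma\|G_{\sigma,1}-G_{\sigma,0}\|^2\le C\eta^2\,\mathbb E_\omega\|G\|^2.\tag{1.4}$$

To see this, consider for one group the operator $S_b$ that sends $G$ to $(M,t)\mapsto G_M(t+\eta b)$. Lemma 1.4 with $n=2$ and $k=1$, together with $|e^{2\pi i\eta\xi}-1|\le2\pi\eta|\xi|$, gives $\|S_b\|\le C$ and $\|S_1-S_0\|\le C\eta$. The operator for a block is $S_b\otimes S_b$, and (1.4) follows. The constants do not depend on the Hilbert space.

With $r$ blocks, a choice of $\sigma=(\sigma_1,\dots,\sigma_r)$ and $b\in\{0,1\}^r$ selects a product of slices. Write $X_\sigma(b)$ for the average of $X$ on that product. We now find square roots of these averages in which interactions among many bits are very small. The origin of this device is discussed in Sec. 3.

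**Lemma 1.5.** Let $X$ be a Borel psd-valued function of $r$ blocks with $\operatorname{Tr}X\le C$. There are $\sigma$ and matrices $R_S$, for $S\subseteq\{1,\dots,r\}$, such that
$$R(b)=\sum_S\eta^{|S|/2}\Big(\prod_{i\in S}b_i\Big)R_S\quad\text{satisfies}\quad R(b)^\top R(b)=X_\sigma(b).\tag{1.5}$$
The operator norms of the $R_S$ are bounded independently of $\eta$ and of the order of $X$.

*Proof.* Write $\|\cdot\|_2$ for the Frobenius norm and $\|R\|_4^4=\|R^\top R\|_2^2$. For psd matrices $G,H$ we have the Birman–Koplienko–Solomyak inequality
$$\|G^{1/2}-H^{1/2}\|_4^4\le\|G-H\|_2^2.\tag{1.6}$$
Indeed, if $e$ is a unit eigenvector of $G^{1/2}-H^{1/2}$ with eigenvalue $\lambda$, then
$$|e^\top(G-H)e|=|\lambda|\,e^\top(G^{1/2}+H^{1/2})e\ge\lambda^2.$$
Squaring and summing over an eigenbasis gives (1.6).

We process the blocks in order. After $j$ steps we have matrices $R_S$, for $S\subseteq\{1,\dots,j\}$, which are bounded Borel functions of $\sigma_1,\dots,\sigma_j$ and $\omega_{j+1},\dots,\omega_r$. They satisfy (1.5) with only the first $j$ blocks averaged. Let $\mathbf R_j$ be these matrices placed side by side. We start with $\mathbf R_0=X^{1/2}$, for which $\|\mathbf R_0\|_4^4\le C^2$.

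For the next step, set $G=\mathbf R_j^\top\mathbf R_j$. Let $G_0,G_1$ be its averages over the two slices in block $j+1$, and define
$$\mathbf R_{j+1}=\big[\,G_0^{1/2},\ \ \eta^{-1/2}(G_1^{1/2}-G_0^{1/2})\,\big].$$
The left half supplies the new $R_S$ with $j+1\notin S$, and the right half supplies the others.

To check (1.5), write the old sum as $R(b)=\mathbf R_jV(b)$. Here $V(b)$ is the block column with entries $\eta^{|S|/2}(\prod_{i\in S}b_i)I$. The new sum is $G_{b_{j+1}}^{1/2}V(b)$. Its Gram matrix is $V(b)^\top G_{b_{j+1}}V(b)$, which is the required average of $R(b)^\top R(b)$.

To check the norm, use $\|[U,U']\|_4^4\le2\|U\|_4^4+2\|U'\|_4^4$, followed by (1.6) and (1.4):
$$\mathbb E\|\mathbf R_{j+1}\|_4^4\le2\,\mathbb E\|G_0\|_2^2+2\eta^{-2}\,\mathbb E\|G_1-G_0\|_2^2\le C\,\mathbb E\|\mathbf R_j\|_4^4 .$$
After $r$ steps, some $\sigma$ makes $\|\mathbf R_r\|_4$ bounded by a constant. This bounds the operator norm of every $R_S$. ∎

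### 1.4 Finding Hard Tests

By Lemma 1.5, a small relaxation can only certify inequalities that look like sums of squares of low degree on the slices. We need a valid inequality that does not, and we obtain it from the following result.

**Theorem 1.6** (Grigoriev [11], Laurent [12]). Let $r=2d-1\ge3$. There is a linear functional $L$ on real functions on $\{0,1\}^r$ such that
$$L(1)=1,\qquad L\Big(\big(\textstyle\sum_i b_i-r/2\big)^2\Big)=0,$$
and $L(g^2)\ge0$ for every polynomial $g$ of degree less than $d$.

For $m\ge27$, define the positive exponent
$$\kappa(m)=\frac14\Big\lfloor\frac{m+3}{6}\Big\rfloor-1\ \ge\ \frac{m-26}{24}.$$

**Theorem 1.7.** Suppose $\mathcal K$ carries the biquadratics in $m+m$ variables, where $m\ge27$. If $Q$ has size $N$, contains every $p_x$, and lies within distance $\varepsilon\in(0,1]$ of $\mathcal K$, then
$$N\ge c\,\varepsilon^{-\kappa(m)}.$$

*Proof.* Put $d=\lfloor(m+3)/6\rfloor$ and $r=2d-1$. Since $3r\le m$, there are enough variables for $r$ blocks. For $\zeta,\zeta'\in\mathbb R^r$, consider the biquadratic
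$$f(\zeta,\zeta')=\Big(\sum_i\zeta_i-\frac r2\Big)^2-\frac1{16}+\frac1{\tau^2}\sum_i\Big[(\zeta_i-\zeta_i')^2+\zeta_i^2(1-\zeta_i')^2\Big],$$
where $\tau>0$ satisfies $r(\tau+\sqrt\tau)\le1/4$.

This polynomial is nonnegative. That is clear if the last sum exceeds $\tau^2$. Otherwise each $\zeta_i$ is within $\tau+\sqrt\tau$ of $0$ or $1$. Then $\sum_i\zeta_i$ is within $1/4$ of an integer, and so is at least $1/4$ from $r/2$.

Let $F_{\sigma,\eta}=\eta^4f(\zeta,\zeta')$, with
$$\zeta_i=\frac{z_i-M_iy_i-t_i}{\eta},\qquad \zeta_i'=\frac{z_i'-M_i'y_i'-t_i'}{\eta}.$$
These are nonnegative biquadratics whose coefficients are bounded uniformly in $\sigma$ and $0<\eta\le1$. Apply Lemma 1.3 to the whole family.

Set $\eta^4=\Lambda\varepsilon$, where the constant $\Lambda\ge1$ is chosen below. We may assume $\eta\le1$, since otherwise the theorem holds after decreasing $c$. Take $\sigma$ and $R$ from Lemma 1.5, and put
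$$W(b)=\eta^{-2}R(b)\,Y_{F_{\sigma,\eta}}^{1/2}.$$
On the product of slices selected by $b$, the polynomial $F_{\sigma,\eta}$ equals $\eta^4f(b,b)$. Averaging the estimate of Lemma 1.3 over this product gives
$$\|W(b)\|_2^2=\Big(\sum_i b_i-\frac r2\Big)^2-\frac1{16}+O(1/\Lambda).$$
Choose $\Lambda$ so large that $L(\|W\|_2^2)\le-1/32$, with $L$ from Theorem 1.6.

Let $W_{\rm low}$ retain the terms of (1.5) with $|S|<d$. Then $\|W_{\rm low}\|_2^2$ is a sum of squares of polynomials of degree less than $d$, so $L(\|W_{\rm low}\|_2^2)\ge0$. Because $L$ is fixed and $\|W(b)\|_2\le C$, it follows that
$$\max_b\|W(b)-W_{\rm low}(b)\|_2\ge c.$$
On the other hand, Lemma 1.5 and $\operatorname{Tr}Y_F\le N+1$ bound the same quantity by $C\eta^{d/2-2}\sqrt N$. Hence $N\ge c\,\eta^{4-d}$, and the theorem follows from $\eta^4=\Lambda\varepsilon$. ∎

Small alphabets do not provide 27 variables per actor. They need a different argument, which we give in Appendix A.

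**Theorem 1.8.** Suppose $\mathcal K$ carries the quartics in 12 variables. If $Q$ has size $N$, contains every $p_x$, and lies within distance $\varepsilon\in(0,1]$ of $\mathcal K$, then $N\ge c\,\varepsilon^{-1/304}$.

## 2 Results

We first show that small relaxations miss distributions generated by actual contagion. We then determine the order of the optimal exponent.

### 2.1 Contagion That Passes the Test

**Theorem 2.1.** Let $q\ge29$ and $\kappa=\kappa(q-2)$.

(a) If $T\ge4$, every relaxation with error $\varepsilon\in(0,1]$ has size at least $c\,\varepsilon^{-\kappa}$.

(b) If $T=5$, every set $Q\supseteq\mathcal P_0$ of size $N$ contains the distribution $P$ of a contagion model with
$$\operatorname{dist}_1(P,\mathcal P_0)\ge cN^{-1/\kappa}.$$
Every contagion model that generates $P$ has strength at least $cN^{-1/\kappa}/8$.

*Proof.* Begin with $T=5$. Let $x,x'$ be distributions on $\{1,\dots,q-1\}$, each with $q-2$ free coordinates. From state $0$, Alice moves according to $x$ and Bob according to $x'$. From every other state, both move to $0$. Start Alice at $0$ and Bob at $1$, and call the resulting distribution $p_{x,x'}$.

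Using $\sum_i x_i=\sum_k x_k'=1$, write a nonnegative biquadratic as
$$F(x,x')=\sum_{i,j,k,l}\varphi(i,j,k,l)\,x_ix_jx_k'x_l',$$
with $\varphi$ depending linearly on $F$. Extend $\varphi$ by treating the action $0$ as $1$. Define
$$c_F=\begin{cases}\varphi(A_2,A_4,B_3,B_5)&\text{if }A_1=A_3=B_2=B_4=0,\\ \max|\varphi|&\text{otherwise.}\end{cases}$$
Then $c_F\cdot p_{x,x'}=F(x,x')$.

To see that $c_F\ge0$ on $\mathcal P_0$, generate any $p(\theta)$ by drawing in advance an independent successor for each actor, time and state. Let $\alpha_1,\alpha_2$ be Alice's successors of $0$ at times 1 and 3. Let $\beta_1,\beta_2$ be Bob's successors of $0$ at times 2 and 4. On every outcome, $c_F\ge\varphi(\alpha_1,\alpha_2,\beta_1,\beta_2)$. The expectation of the right side is a value of $F$, so it is nonnegative.

Thus $\mathcal P_0$ carries the biquadratics with $m=q-2$. For $T=4$, start Bob at $0$ and move his times one step earlier. For $T>5$, ignore the extra waves. Theorem 1.7 gives (a).

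For (b), let $J$ be a positive distribution on $\{1,\dots,q-1\}^2$. Keep the deterministic moves above, but let $(A_2,B_3)$ and $(A_4,B_5)$ be independent with law $J$. This is a contagion model, in which Bob leaves $0$ according to the conditional distribution of $J$ given Alice's last action.

Write $J=J_0+u$, where $J_0$ is uniform and $u$ lies in the sum-zero subspace, which we identify with $\mathbb R^D$. A mixture of these models is an affine function of $\mu=\mathbb Eu$ and $\Sigma=\mathbb Euu^\top$. Let $Q_0$ be the image under this affine function of
$$\{(\mu,\Sigma):\ \Sigma\succeq\mu\mu^\top,\ \operatorname{Tr}\Sigma\le s^2\}.$$
By the Schur complement, $Q_0$ has constant size.

Let $(\lambda_j,e_j)$ be the eigenpairs of $\Sigma-\mu\mu^\top$. The uniform distribution on the $2D$ points $\mu\pm\sqrt{D\lambda_j}\,e_j$ has moments $(\mu,\Sigma)$, and these points have norm at most $(1+\sqrt D)s$. For a small fixed $s>0$, every member of $Q_0$ is therefore generated by a contagion model. Moreover, $Q_0$ contains $p_{x,x'}$ for all $x,x'$ near uniform, by taking $J=x\otimes x'$.

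Shrink $\mathcal O$ to that neighborhood and apply Theorem 1.7 to $Q\cap Q_0$, which has size $N+O(1)$. It contains a point $P$ at the stated distance.

Finally, suppose a model of strength $\delta$ generates $P$. Couple it with the non-causal model in which Bob always responds as though Alice had played $0$. The two disagree during the four transitions with probability at most $4\delta$. Hence $\operatorname{dist}_1(P,\mathcal P_0)\le8\delta$. ∎

Given the exact distribution $P$, the relaxation reports no evidence of contagion, although $P$ itself proves a positive lower bound on its strength.

### 2.2 The Optimal Size

Longer studies expose a number of parameters that is quadratic in $q$.

**Theorem 2.2.** Let $N(\varepsilon)$ be the least size of a relaxation with error $\varepsilon\in(0,1]$.

(a) If $q\ge7$ and $T\ge7$, then $N(\varepsilon)\ge c\,\varepsilon^{-\kappa((q-1)(q-2))}$. The exponent is $q^2/24-O(q)$.

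(b) If $q\ge3$ and $T\ge11$, then $N(\varepsilon)\ge c\,\varepsilon^{-1/304}$.

Consequently, there is an absolute constant $a>0$ such that, for all $q\ge3$ and $T\ge11$,
$$c\,\varepsilon^{-aq^2}\le N(\varepsilon)\le C\varepsilon^{-q(q-1)}.$$

*Proof.* For (a), take distinct nonzero actions $i,j$ and set
$$x_{ij}=K(0,i)K(i,j)K(j,0).$$
Define $x'$ in the same way for Bob. A monomial of degree at most two in $x$, multiplied by $\pi(0)$, is the probability that Alice begins with at most two specified round trips from $0$. This event involves at most seven waves. So every biquadratic $F$ has an observable, linear in $F$, with
$$c_F\cdot p(\theta)=\pi(0)\pi'(0)F(x,x')\quad\text{for all }\theta.$$
This observable is nonnegative on $\mathcal P_0$ whenever $F\ge0$.

To make the coordinates range over an open set, start at $0$ and fix all entries of row $0$ and column $0$ at $1/q$. Vary the remaining off-diagonal entries near $1/q$, and let the diagonal restore the row sums. Theorem 1.7 applies with $m=(q-1)(q-2)$.

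For (b), use the actions $0,1,2$, with indices modulo three. Alice's six coordinates are
$$u_i=K(i,i),\qquad v_i=K(i,i+1)K(i+1,i).$$
Consider a monomial of degree at most four in these coordinates, multiplied by $\pi(0)K(0,1)K(1,2)$. It is the probability of a prefix obtained by inserting at most four loops or two-step cycles into $0,1,2$. Such a prefix has at most eleven waves. Doing the same for Bob represents every quartic in the twelve coordinates, multiplied by a common nonnegative weight.

These are local coordinates for positive chains on the three actions. Write $k_i=K(i,i+1)$ and $k_i^-=1-u_i-k_i$, so that $v_i=k_ik_{i+1}^-$. For fixed $u$, the Jacobian determinant of $k\mapsto v$ is
$$k_0^-k_1^-k_2^--k_0k_1k_2.$$
This is nonzero at, for example, $u_i=1/2$ and $k_i=1/3$. The inverse function theorem supplies the map $p_x$, and Theorem 1.8 applies.

The final lower bound follows from (a) for $q\ge7$ and from (b) for $3\le q\le6$. The upper bound is (1.2). ∎

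Comparing with (1.1), the VG hierarchy reaches error $\varepsilon$ at size $O(N(\varepsilon)^b)$ for an absolute constant $b$, whenever $q\ge3$ and $T\ge11$.

### 2.3 Other Convex Sets

*Groups with binary actions.* Consider mixtures of $g$ independent binary Markov chains. Write $u,v$ for an actor's probabilities of staying at $0$ and at $1$. The prefix consisting of $i+1$ zeros followed by $j+1$ ones has probability $\pi(0)(1-u)u^iv^j$. Products of these probabilities over the actors give the observables required by Definition 1.2.

For $g\ge6$ and $T\ge6$, this set carries the quartics in 12 variables, so relaxations have size $\Omega(\varepsilon^{-1/304})$. For $g\ge28$ and $T\ge4$, splitting the group in half gives biquadratics, and the bound becomes $\Omega(\varepsilon^{-\kappa(2\lfloor g/2\rfloor)})$.

*Separable states.* Let $\mathcal K$ be the convex hull of product density matrices on $\mathbb C^n\otimes\mathbb C^n$. Let $p_{x,x'}$ be the normalized product state of the real vectors $(1,x)$ and $(1,x')$. Homogenize a nonnegative biquadratic in each group, and write its coefficients as an array symmetric in each pair of indices.

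On a product $\rho\otimes\rho'$, the resulting functional depends only on the real parts of $\rho$ and $\rho'$. These are real psd matrices, so the functional is nonnegative. Thus $\mathcal K$ carries the biquadratics with $m=n-1$.

For fixed $n\ge28$, an outer semidefinite approximation within trace distance $\varepsilon$ therefore has size $\Omega(\varepsilon^{-\kappa(n-1)})$. A net of product states gives size $\varepsilon^{-O(n)}$ as $\varepsilon\to0$, so the optimal exponent has order $n$.

## 3 Related work

Shalizi and Thomas established the confounding of contagion by homophily [1], and VG supplied the convex formulation [2, 3]. Our upper bounds use standard tools. The contribution here is the lower bound against every relaxation.

The closest results in fixed dimension are those of Scheiderer [5] and Fawzi [6]. They exclude exact semidefinite descriptions of certain moment sets and of separable states. From them we take the idea of translating and shrinking a nonnegative polynomial that is not a sum of squares. They work at a point where a semialgebraic factorization is smooth, with no bound on the scale of that smoothness. Lemma 1.5 and Appendix A provide quantitative substitutes. Recent lower bounds on convergence rates concern particular hierarchies [13, 14]. The proof in [14] also uses localization and the closedness of the cone of sums of squares.

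Another line of work lets the dimension grow. Lee, Raghavendra and Steurer reduced SDP size to sum-of-squares degree and applied Grigoriev's bound [15]. Consequences for separable states appear in [16, 17]. Exponential bounds were obtained in 2026 by constructing matrix square roots with small high-degree parts; see [18], which builds on work of Kothari and Lin. As we recall it, choosing square roots one coordinate at a time while tracking a fourth Schatten norm appears in OpenAI's 2026 work on the matching polytope. We have not checked that source, and we claim no credit for the device.

A Boolean problem of fixed dimension has an exact finite LP, so a lower bound for it cannot grow as $\varepsilon\to0$. Our proof places a continuous family of small Boolean cubes inside one fixed set. The tilted slices (1.3) then make each interacting bit cost a power of $\varepsilon$.

## 4 Discussion

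With at least three actions and eleven waves, replacing Handelman certificates by any other LP or SDP description changes the exponent of $1/\varepsilon$ by at most a constant factor. For large $q$, the optimal exponent lies between $q^2/24-O(q)$ and $q(q-1)$. Keeping the relaxation error below the sampling scale $n^{-1/2}$ of $n$ independent pairs therefore requires a program whose size is a power of $n$.

These are worst-case bounds for a relaxation fixed before the data are seen, as in VG. They do not restrict algorithms that generate constraints in response to $\hat P$. We have also not determined the leading constant of the exponent.

Our results do not cover a single pair with binary actions, the case used in VG's experiments. That model has four transition parameters, while our arguments need at least twelve variables. Whether it admits semidefinite relaxations of size $\varepsilon^{-o(1)}$ remains open.

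## A Twelve Variables

We prove Theorem 1.8. Averaging over nine variables makes $X$ smooth enough to be replaced locally by a polynomial matrix. The following lemma then provides an analytic square root, however small the eigenvalues of that matrix may be. All cubes are closed and parallel to the axes.

**Lemma A.1.** Let $\Pi(z)$ be a symmetric $N\times N$ matrix of real quartics in three variables. Suppose it is positive definite on a cube $I$ of side $\rho$, with diagonal entries at most $H$ there. Then some $t\in I$ has the following property. On the complex polydisc of radius $s=2^{-20}\rho N^{-7}$ about $t$, the Cholesky factor $R$ of $\Pi=R^\top R$ extends holomorphically, with entries bounded by $5\sqrt H$.

*Proof.* Suppose a polynomial $g$ of degree at most $D$ satisfies $|g|\le h$ on a cube of side $\ell$ containing $t$. Markov's inequality bounds each partial derivative of order $j$ by $(2D^2/\ell)^jh$. Taylor's formula then gives, for complex $\zeta$,
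$$|g(t+\zeta)-g(t)|\le(e^{3/8}-1)h\le h/2\qquad\text{if }\|\zeta\|_\infty\le\frac{\ell}{16D^2}.\tag{A.1}$$

Let $D_i$ be the leading principal minors of $\Pi$, with $D_0=1$. Their product has degree at most $4N^2$ and is positive on $I$. Choose $t$ to maximize it on $I$. By (A.1), no $D_i$ vanishes on the polydisc of radius $s_0=\rho/(256N^4)$ about $t$.

Put $s_1=s_0/(16N)$. If $\|\zeta\|_\infty\le s_1$, the polynomial $\lambda\mapsto D_i(t+\lambda\zeta)$ has at most $4N$ roots, all of modulus at least $16N$. Factoring it gives
$$\Big|\frac{D_i(t+\zeta)}{D_i(t)}-1\Big|\le e^{1/4}-1<\frac12.\tag{A.2}$$

For $j\ge i$, the Cholesky entries are $R_{ij}=E_{ij}/\sqrt{D_{i-1}D_i}$. Here $E_{ij}$ is the minor with rows $1,\dots,i$ and columns $1,\dots,i-1,j$. On $I$ we have $R_{ij}^2\le\Pi_{jj}\le H$.

Choose a cube of side $s_1$ inside $I$ with a vertex at $t$. On that cube, (A.2) gives
$$|E_{ij}|\le\tfrac32\sqrt{H\,D_{i-1}(t)D_i(t)}.$$
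By (A.1), the same bound holds with $9/4$ in place of $3/2$ on the polydisc of radius $s_1/(256N^2)=s$. By (A.2), the denominator of $R_{ij}$ has a holomorphic branch there, with modulus at least half its value at $t$. Hence $|R_{ij}|\le\frac92\sqrt H$. ∎

*Proof of Theorem 1.8.* The Choi–Lam quartic
$$f(z)=1+z_1^2z_2^2+z_2^2z_3^2+z_3^2z_1^2-4z_1z_2z_3$$
is nonnegative and is not a sum of squares of polynomials [19]. Take $\Omega=[0,1]^9\times[-11,11]^3$, and apply Lemma 1.3 to the bounded family
$$F(y,z)=\eta^4f\Big(\frac{z-My-t}{\eta}\Big),\qquad M\in[-1,1]^{3\times9},\quad t\in[0,1]^3,\quad 0<\eta\le1.$$
For brevity, write $N$ for the order of the factors. By padding, we may assume that $N$ exceeds any fixed constant. Set
$$\rho=N^{-68},\qquad\eta=N^{-76}.$$
We must show that $\varepsilon\ge c\eta^4$, so we may assume $\varepsilon\le\eta^4$.

*Smoothing.* Extend $X$ by zero. Lemma 1.4 with $n=9$ and $k=3$ gives an $M$ for which $G=X_M$ has norm at most $C$ in the Sobolev space $H^{9/2}(\mathbb R^3)$, with matrices measured in Frobenius norm. Fix this $M$, and write $Y_t$ for the factor of the corresponding test. For $z,t\in[0,1]^3$,
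$$G(z)\succeq0,\qquad\operatorname{Tr}G(z)\le C,\qquad\operatorname{Tr}G(z)Y_t=\eta^4f\Big(\frac{z-t}\eta\Big)+O(\varepsilon).\tag{A.3}$$
We replace $G$ by its continuous representative, which preserves (A.3).

*Polynomial approximation.* For a cube $I$, define
$$[G]_I^2=\sum_{|\alpha|=4}\int_I\int_I\frac{\|\partial^\alpha G(z)-\partial^\alpha G(z')\|_2^2}{|z-z'|^4}\,dz\,dz'.$$
By Plancherel's theorem, the same integral over $\mathbb R^3\times\mathbb R^3$ is at most $C\|G\|_{H^{9/2}}^2$. So among the $\rho^{-3}$ cubes of side $\rho$ partitioning $[0,1]^3$, some $I$ has $[G]_I^2\le C\rho^3$.

Choose the symmetric matrix $\Pi_0$ of quartics such that every derivative of $G-\Pi_0$ of order at most four has mean zero on $I$. Rescale $I$ to a unit cube, which multiplies the seminorm by $\rho^3$. There the seminorm controls the $L^2$ norms of the fourth derivatives of $G-\Pi_0$. Poincaré's inequality controls the lower derivatives, and the embedding $H^4\subset C^0$ controls the supremum. Thus
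$$\sup_I\|G-\Pi_0\|_2\le C\rho^3[G]_I\le C_2\rho^{9/2}.$$

Add $2C_2\rho^{9/2}$ times the identity to $\Pi_0$, and call the result $\Pi$. On $I$, this matrix is positive definite, has bounded diagonal, and differs from $G$ by $O(\rho^{9/2})$ in operator norm.

*Sums of squares.* Take $t,R,s$ from Lemma A.1. For large $N$, we have $\eta/s=2^{20}/N\le1/2$. Among the eight unit cubes with a vertex at the origin, choose $U$ so that $t+\eta U\subset I$. For $z\in U$, put
$$W(z)=\eta^{-2}R(t+\eta z)Y_t^{1/2}.$$
Since $\operatorname{Tr}Y_t\le N$ and $N\rho^{9/2}\eta^{-4}=1/N$, (A.3) gives
$$\|W(z)\|_2^2=f(z)+O(\varepsilon\eta^{-4}+1/N).$$

Let $W_*$ be the Taylor polynomial of $W$ of degree 154. By Cauchy's estimate, each entry of $R(t+\eta z)$ has remainder $O((\eta/s)^{155})=O(N^{-155})$. Therefore, on $U$,
$$\|W-W_*\|_2\le C\,\eta^{-2}\cdot N\cdot N^{-155}\cdot N^{1/2}=O(N^{-3/2}).$$
So $f$ is within $O(\varepsilon\eta^{-4}+1/N)$, uniformly on $U$, of a sum of squares of polynomials of degree at most 154.

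These sums of squares form a closed cone in a finite-dimensional space, and $f$ lies outside it. The uniform distance from $f$ to this cone is therefore at least a positive constant on each of the eight cubes. For large $N$, this forces $\varepsilon\ge c\eta^4=cN^{-304}$. ∎
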